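# Sharp Spectral Gap Bounds for Generalized Parallel Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latz, Madrigal-Cianci, Nobile and Tempone proved that their Unweighted and Weighted Generalized Parallel Tempering algorithms (UGPT and WGPT) have an $L_2$-spectral gap if each of the $K$ tempered chains has one. Their bound for WGPT is limited by the slowest chain, and it decays exponentially in $K$ as the temperature ladder is refined. We sharpen these results in three ways. For positive semidefinite kernels, we show that the gap of WGPT is the minimum of the gap of UGPT and the gap of an explicit one-replica chain, up to a factor that is universal on fine ladders. We also show that, on every ladder, a gap for this one-replica chain is necessary and sufficient for either algorithm to have a gap. Finally, under the original hypotheses, we find the best constant in the WGPT bound for every posterior and every ladder. It is the spectral gap of a $K\times K$ matrix, and it stays bounded away from zero under uniform refinement.

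## 1 Introduction

The posterior of a Bayesian inverse problem often has several well-separated modes, and Markov chain Monte Carlo methods with local proposals then need very long runs. Parallel Tempering (PT) runs $K$ chains on increasingly flat versions of the posterior and lets them exchange states. Woodard, Schmidler and Huber [19] bounded its spectral gap in terms of mixing within the modes. More recent bounds are due to Lee and Shen [9], Son [17] and Rudzis [16].

Building on infinite swapping [4], Latz et al. [8] introduced two rejection-free variants. UGPT permutes the states of the chains, and WGPT permutes their dynamics. The main theorems of [8] state that both have a spectral gap when every tempered chain has one. If $\gamma$ is the smallest of the individual gaps, the proofs give the bound $\gamma$ for UGPT and a bound of order $\gamma\Lambda_m$ for WGPT. Here $\Lambda_m$ is the smallest overlap between two permuted versions of the $K$-fold product target.

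Both factors are typically exponentially small, $\gamma$ in the depth of the modes and $\Lambda_m$ in $K$. The authors of [8] note that their bounds are not sharp, and they expect difficulties in carrying the analysis of [19] over to WGPT. We know of no later general lower bound for this chain. The closest results [3, 14] concern continuous time and are discussed in Section 4.4.

Let $\gamma_{\rm UW}$ and $\gamma_{\rm W}$ be the gaps of UGPT and WGPT. Let $\bar\gamma$ be the gap of a single replica that draws its own temperature at each step. Our first result (Theorem 1) is

$$\frac{\kappa^5}{12}\min\{\gamma_{\rm UW},\bar\gamma\}\le\gamma_{\rm W}\le\min\{\gamma_{\rm UW},\bar\gamma\}.$$

The number $\kappa\in(0,1]$ does not depend on the kernels, and it tends to $1$ under refinement when the potential is integrable. No individual chain needs to have a gap. As a consequence, lower bounds for standard PT, including those of [9, 19], pass to WGPT with polynomial loss on fine ladders. Our second result (Theorem 2) is that, on any ladder, the three gaps are either all positive or all zero.

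Our third result (Theorem 3) keeps the hypotheses of [8]. We prove $\gamma_{\rm W}\ge\gamma\Gamma$, where $\Gamma$ is the gap of the $K\times K$ matrix that describes the temperature of one replica. For every posterior and every ladder, this bound is attained when $\gamma=1$ and is within a factor $5$ of optimal for every other $\gamma$.

We allow all $K!$ permutations throughout, as in the experiments of [8]. Theorems 1 and 2 assume positive semidefinite kernels, while Theorem 3 does not.

Section 2 fixes the setting and Section 3 recalls the algorithms. Section 4 develops the three theorems through a sequence of propositions and compares them with earlier work. Section 5 gives examples and Section 6 concludes. Two technical proofs are placed in the Appendix.

## 2 Problem setting

### 2.1 Notation

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. We write $\mathscr S_K$ for the permutations of $[K]$ and $t_{ij}$ for the transposition of $i$ and $j$. For $\boldsymbol x\in\Theta^K$, put $\boldsymbol x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(K)})$. A function $f$ is *symmetric* if $f(\boldsymbol x_\sigma)=f(\boldsymbol x)$ for all $\sigma$. The Euclidean norm on $\mathbb R^K$ is $|\cdot|$.

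For a measure $\nu$ we write $\nu(f)=\int f\,d\nu$ and $\nu(f;A)=\nu(f\mathbf 1_A)$. Variances are denoted by $\mathbb V_\nu[f]$. The *spectral gap* of a $\nu$-reversible Markov operator $P$ is

$$\operatorname{Gap}(P)=1-\|P\|_{L_2^0(\nu)\to L_2^0(\nu)},$$

where $L_2^0(\nu)$ consists of the centred functions. A positive gap implies $L_r$-geometric ergodicity for $1<r<\infty$, by interpolation. A symmetric stochastic matrix is regarded as a Markov operator for the uniform measure.

### 2.2 Bayesian inverse problems and tempering

Let $\mu_{\rm pr}$ be a prior on a separable Banach space $\Theta$, not a point mass. Let $\Phi:\Theta\to\mathbb R$ be the potential, that is, the negative log-likelihood. A *ladder* is a sequence of inverse temperatures $1=\beta_1>\dots>\beta_K\ge0$. The tempered measures $\mu_k$ have $\mu_{\rm pr}$-densities

$$\pi_k=e^{-\beta_k\Phi}/Z_k,\qquad Z_k=\mu_{\rm pr}(e^{-\beta_k\Phi})<\infty,$$

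so $\mu_1$ is the posterior. We call $k$ a *level*.

The overlap of two levels is $\eta_{jk}=\mu_{\rm pr}(\min\{\pi_j,\pi_k\})$. The smallest stationary acceptance rate of a neighbour swap in standard PT is

$$a=\min_{k<K}\iint\min\{\pi_k(z)\pi_{k+1}(z'),\,\pi_k(z')\pi_{k+1}(z)\}\,\mu_{\rm pr}(dz)\mu_{\rm pr}(dz').$$

Clearly $a\ge\min_k\eta_{k,k+1}^2$.

At level $k$ we are given a $\mu_k$-reversible kernel $p_k$, with operator $P_k$ and Dirichlet form $\mathcal E_k(g)=\langle g,(I-P_k)g\rangle_{\mu_k}$.

## 3 Generalized Parallel Tempering

For $\sigma\in\mathscr S_K$, let $\boldsymbol\mu_\sigma=\mu_{\sigma(1)}\times\dots\times\mu_{\sigma(K)}$, with density $\boldsymbol\pi_\sigma$ relative to $\mu_{\rm pr}^K$. Let $\mathbf P_\sigma=P_{\sigma(1)}\otimes\dots\otimes P_{\sigma(K)}$, with kernel $\mathbf p_\sigma$. The subscript is dropped when $\sigma$ is the identity.

### 3.1 The unweighted algorithm

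UGPT has operator $\mathbf P^{\rm(UW)}=\mathbf Q\mathbf P\mathbf Q$, where

$$\mathbf Qf(\boldsymbol x)=\frac{\sum_\sigma\boldsymbol\pi(\boldsymbol x_\sigma)f(\boldsymbol x_\sigma)}{\sum_\sigma\boldsymbol\pi(\boldsymbol x_\sigma)}.$$

Since $\mu_{\rm pr}^K$ is exchangeable, $\mathbf Q$ is the orthogonal projection of $L_2(\boldsymbol\mu)$ onto the symmetric functions. We put $\gamma_{\rm UW}=\operatorname{Gap}(\mathbf P^{\rm(UW)})$.

### 3.2 The weighted algorithm

WGPT has operator

$$\mathbf P^{\rm(W)}f=\sum_\sigma w_\sigma\mathbf P_\sigma f,\qquad w_\sigma=\frac{\boldsymbol\pi_\sigma}{\sum_\tau\boldsymbol\pi_\tau}.$$

It is reversible for $\boldsymbol\mu_{\rm W}=\frac1{K!}\sum_\sigma\boldsymbol\mu_\sigma$. We put $\gamma_{\rm W}=\operatorname{Gap}(\mathbf P^{\rm(W)})$. The constant used in [8] is $\Lambda_m=\min_{\sigma,\tau}\mu_{\rm pr}^K(\min\{\boldsymbol\pi_\sigma,\boldsymbol\pi_\tau\})$.

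We will use the following random variables. Let $\boldsymbol x\sim\boldsymbol\mu$, let $\sigma$ be an independent uniform permutation, and let $\boldsymbol\theta=\boldsymbol x_\sigma$. Then $\boldsymbol\theta\sim\boldsymbol\mu_{\rm W}$, and $w_\cdot(\boldsymbol\theta)$ is the conditional law of $\sigma$ given $\boldsymbol\theta$. We call $\theta_i$ the $i$th *replica* and $\sigma(i)$ its level.

### 3.3 Following a single replica

The *one-replica kernel* is

$$\bar p(z,\cdot)=\sum_k\frac{\pi_k(z)}{\sum_l\pi_l(z)}\,p_k(z,\cdot).$$

It is reversible for $\bar\mu=\frac1K\sum_k\mu_k$, and we denote its gap by $\bar\gamma$. This is the mixture form of simulated tempering [11]. It is used only in the analysis, so the constants $Z_k$ need not be known.

Given $(\boldsymbol x,\sigma)$, draw $\sigma'$ from $w_\cdot(\boldsymbol\theta)$. Define two $K\times K$ matrices by

$$M_{jk}=\mathbb P(\sigma'(1)=k\mid\sigma(1)=j),\qquad O_{jk}=\int\frac{\pi_j\pi_k}{\sum_l\pi_l}\,d\mu_{\rm pr}.$$

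Both are symmetric and stochastic with positive entries, and neither depends on the kernels. We put $\Gamma=\operatorname{Gap}(M)$ and $\Gamma_O=\operatorname{Gap}(O)$. Empirical versions of $M$ serve as mixing diagnostics [2], and $O$ is the overlap matrix studied in [6, 10].

## 4 Ergodicity of Generalized Parallel Tempering

### 4.1 Preliminaries

**Assumption 1.** We always assume C1. The other two conditions are invoked where stated.

- **C1.** Each $p_k$ is $\mu_k$-reversible.
- **C2.** $\gamma:=\min_k\operatorname{Gap}(P_k)>0$.
- **C+.** Each $P_k$ is positive semidefinite on $L_2(\mu_k)$.

C1 and C2 are the hypotheses of [8]. The third hypothesis there, $\Lambda_m>0$, is automatic. Condition C+ holds for every lazy kernel and for preconditioned Crank–Nicolson [15].

The Dirichlet form of WGPT is

$$\mathcal D(f)=\mathbb E\langle f,(I-\mathbf P_\sigma)f\rangle_{\boldsymbol\mu_\sigma}=\frac1{2\,K!}\sum_\tau\iint\big(f(\boldsymbol x_\tau)-f(\boldsymbol x'_\tau)\big)^2\,\mathbf p(\boldsymbol x,d\boldsymbol x')\boldsymbol\mu(d\boldsymbol x).\tag{1}$$

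Both $\mathcal D$ and $\boldsymbol\mu_{\rm W}$ are invariant under permutations of the replicas, so $\mathbf P^{\rm(W)}$ commutes with these permutations.

Under C+, the operators $P_k$, each acting on its own coordinate, commute and lie between $0$ and $I$. Hence

$$I-P_k\le I-\mathbf P\le\sum_l(I-P_l).\tag{2}$$

All three chains are then positive semidefinite, and

$$\gamma_{\rm W}=\inf_f\frac{\mathcal D(f)}{\mathbb V_{\boldsymbol\mu_{\rm W}}[f]},\qquad\gamma_{\rm UW}=\inf_{f\text{ symmetric}}\frac{\mathcal D(f)}{\mathbb V_{\boldsymbol\mu}[f]},\qquad\bar\gamma=\inf_g\frac{\sum_k\mathcal E_k(g)}{K\,\mathbb V_{\bar\mu}[g]}.\tag{3}$$

A symmetric function has the same law under $\boldsymbol\mu$ and $\boldsymbol\mu_{\rm W}$.

We also need a standard fact about two-component Gibbs samplers.

**Proposition 1.** *Let $s$ be uniform on a finite set, let $X$ have law $\nu_s$ given $s$, and let $\bar\nu$ be the law of $X$. Draw $s'$ afresh from the conditional law of $s$ given $X$, and let $L$ be the transition matrix from $s$ to $s'$. Then $L$ is symmetric and positive semidefinite, and $\operatorname{Gap}(L)$ is the largest $c$ such that*

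$$\mathbb E\,\mathbb V_{\nu_s}[f]\ge c\,\mathbb V_{\bar\nu}[f]\quad\text{for all }f\in L_2(\bar\nu).$$

*Moreover, $\mathbb E[u(s)\,(I-L)u(s)]=\min_h\mathbb E(u(s)-h(X))^2$ for every $u$.*

*Proof.* Put $Bf(s)=\nu_s(f)$. Then $B^*u=\mathbb E[u(s)\mid X]$ and $L=BB^*$. We have $\mathbb E\,\mathbb V_{\nu_s}[f]=\|f\|^2-\|Bf\|^2$, and $B$ and $B^*$ have the same norm on centred functions. Both sides of the last identity equal $\|u\|^2-\|B^*u\|^2$. ∎

For the family $(\mu_k)_{k\in[K]}$, the matrix in Proposition 1 is $O$.

### 4.2 Spectral gaps without gaps for the individual chains

The constant $\Lambda_m$ compares arbitrary assignments of levels to replicas. We will only need to move replicas by one or two levels, which suggests the following definition.

**Definition 1 (Shift overlap).** Let

$$Y(\boldsymbol x)=\min_{d,\,\mathcal I}\ \prod_{i\in\mathcal I}\frac{\pi_{i+d}(x_i)}{\pi_i(x_i)},\qquad\kappa=\boldsymbol\mu(Y).$$

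The minimum is over $d\in\{\pm1,\pm2\}$ and integer intervals $\mathcal I$, possibly empty, with $\mathcal I\subset[K]$ and $\mathcal I+d\subset[K]$.

We have $0<Y\le1$, so $\kappa\in(0,1]$. Intervals of length one show that $\eta_{k,k+1}\ge\kappa$.

**Proposition 2.** *Let $J=\sum_{1\le|j-k|\le2}\operatorname{KL}(\mu_j\|\mu_k)$, where the sum is over ordered pairs. Then*

$$\kappa\ge\exp(-J-16\sqrt J).$$

*If $\Phi$ is integrable at every level and $\Delta=\max_k(\beta_k-\beta_{k+1})$, then*

$$J\le5\Delta\big(\mu_K(\Phi)-\mu_1(\Phi)\big).$$

*Proof.* Assume $J<\infty$ and fix $d$. The variables $\xi_i=\log(\pi_{i+d}(x_i)/\pi_i(x_i))$, defined for $i,i+d\in[K]$, are independent and satisfy $\mathbb Ee^{\xi_i}=1$. Let $S=\sum_i\xi_i$ and $u_d=-\mathbb ES$. Then $\sum_du_d=J$.

Let $S^*$ be the largest initial partial sum, including the empty one. For $t>0$, put $A=\{S^*>t\}$. Optional stopping gives $\mathbb E[e^S;A]\ge e^t\,\mathbb P(A)$. The triangle inequality in $L_2$ and Jensen's inequality then give

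$$(e^{t/2}-1)^2\,\mathbb P(A)\le\mathbb E(e^{S/2}-1)^2=2-2\,\mathbb Ee^{S/2}\le u_d.$$

Thus $\mathbb P(A)\le\min\{1,4u_d/t^2\}$ and $\mathbb ES^*\le4\sqrt{u_d}$. The same bound holds for final partial sums.

Now $-\sum_{i\in\mathcal I}\xi_i$ equals $-S$ plus an initial and a final partial sum. Hence

$$\mathbb E\max_{\mathcal I}\Big(-\sum_{i\in\mathcal I}\xi_i\Big)\le u_d+8\sqrt{u_d}.$$

These maxima are nonnegative, so summing over the four values of $d$ gives $\mathbb E(-\log Y)\le J+16\sqrt J$. The first claim follows from Jensen's inequality.

For $j<k$, the two divergences between $\mu_j$ and $\mu_k$ add up to $(\beta_j-\beta_k)(\mu_k(\Phi)-\mu_j(\Phi))$. In particular, $\mu_k(\Phi)$ is nondecreasing in $k$. By telescoping, the pairs at distance one contribute at most $\Delta(\mu_K(\Phi)-\mu_1(\Phi))$. Those at distance two contribute at most four times this bound. ∎

The main step is to control a function that changes sign when two replicas are exchanged. We move one of these two replicas through all the levels while the other replicas make room for it.

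**Proposition 3.** *Assume C+. Let $f$ be bounded and antisymmetric in its first two arguments, and put*

$$N(\boldsymbol x)=\Big(\frac1{K!}\sum_\tau f(\boldsymbol x_\tau)^2\Big)^{1/2}.$$

*Then $\bar\gamma\,\boldsymbol\mu(Y^4N^2)\le5\kappa^{-1}\mathcal D(f)$.*

*Proof.* For $j\ne k$, let $\iota_{jk}:[K-2]\to[K]\setminus\{j,k\}$ be the increasing bijection,

$$\iota_{jk}(s)=s+\mathbf 1\{s\ge\min(j,k)\}+\mathbf 1\{s\ge\max(j,k)-1\}.$$

Encode $\tau$ by $j=\tau(1)$, $k=\tau(2)$ and the permutation $\omega\in\mathscr S_{K-2}$ with $\tau(i+2)=\iota_{jk}(\omega(i))$. Then $\boldsymbol x_\tau=(x_j,x_k,\boldsymbol y_\omega)$, where $y_s=x_{\iota_{jk}(s)}$. The vector $\boldsymbol y$ has density $\nu_{jk}(\boldsymbol y)=\prod_s\pi_{\iota_{jk}(s)}(y_s)$. Put $\nu_*=\min_{j\ne k}\nu_{jk}$.

Two maps $\iota_{jk}$ and $\iota_{j'k'}$ have four breakpoints in total. They agree before the first breakpoint and from the last one onwards. On each of the at most three intervals in between, both maps are translations, and they differ by at most two. Therefore

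$$Y(\boldsymbol x)^3\,\nu_{jk}(\boldsymbol y)\le\nu_*(\boldsymbol y).\tag{4}$$

Let $\tilde\mu$ be the measure with density $\tilde\pi=\sum_{s<K}\min\{\pi_s,\pi_{s+1}\}$. Then $\tilde\mu\le K\bar\mu$, and the total mass of $\tilde\mu$ is $m\ge(K-1)\kappa\ge K\kappa/2$.

For fixed $j$, match $k\ne j$ with $s=k$ if $k<j$ and with $s=k-1$ if $k>j$. This is a bijection onto $[K-1]$ with $k\in\{s,s+1\}$. It gives

$$\sum_{k\ne j}\pi_k\ge\tilde\pi,\qquad Y(\boldsymbol x)\pi_k(x_k)\le\min\{\pi_s,\pi_{s+1}\}(x_k).\tag{5}$$

Write $G(z,z')=f(z,z',\boldsymbol y_\omega)$, and define

$$U=\iint G(z,z')^2\,\bar\mu(dz)\tilde\mu(dz'),\qquad V=\int\mathbb V_{\bar\mu}[G(\cdot,z')]\,\tilde\mu(dz').$$

These are functions of $\omega$ and $\boldsymbol y$. By (4) and the second part of (5),

$$\boldsymbol\mu(Y^4N^2)\le\frac K{K!}\sum_\omega\int U\,\nu_*\,d\mu_{\rm pr}^{K-2}.$$

By (2), we may keep only the moves of the first replica in (1). The first part of (5) and the formula for $\bar\gamma$ in (3) then give

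$$\mathcal D(f)\ge\frac1{K!}\sum_\omega\sum_{j\ne k}\iint\mathcal E_j(G(\cdot,z'))\,\mu_k(dz')\,\nu_{jk}\,d\mu_{\rm pr}^{K-2}\ge\frac{\bar\gamma K}{K!}\sum_\omega\int V\,\nu_*\,d\mu_{\rm pr}^{K-2}.$$

It remains to show that $U\le5V/\kappa$. Put $c(z')=\bar\mu(G(\cdot,z'))$, so that $U=V+\tilde\mu(c^2)$. Since $G$ is antisymmetric, the symmetric part of $G(z,z')-c(z')$ is $-(c(z)+c(z'))/2$. Hence

$$KV\ge\iint\big(G(z,z')-c(z')\big)^2\,d\tilde\mu\,d\tilde\mu\ge\frac14\iint\big(c(z)+c(z')\big)^2\,d\tilde\mu\,d\tilde\mu\ge\frac m2\,\tilde\mu(c^2).$$

Thus $U\le(1+2K/m)V\le5V/\kappa$. ∎

Proposition 3 says little about configurations where $Y$ is small. But $N$ is symmetric, so the gap of UGPT prevents it from concentrating on them.

**Theorem 1 (Spectral gap of WGPT).** *Assume C+. For every posterior and every ladder,*

$$\frac{\kappa^5}{12}\min\{\gamma_{\rm UW},\bar\gamma\}\le\gamma_{\rm W}\le\min\{\gamma_{\rm UW},\bar\gamma\}.\tag{6}$$

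*Moreover, $\bar\gamma\ge\Gamma_O\gamma_{\rm UW}$, and therefore*

$$\gamma_{\rm W}\ge\frac{\kappa^5}{12}\,\Gamma_O\,\gamma_{\rm UW}.\tag{7}$$

*Proof.* For the upper bound, restrict the first infimum in (3) to symmetric functions and to functions of $\theta_1$.

For the lower bound, let $c$ be the left side of (6). We may assume $c>0$. Take $f$ and $N$ as in Proposition 3. The reverse triangle inequality in (1) gives $\mathcal D(N)\le\mathcal D(f)$, so

$$\mathbb V_{\boldsymbol\mu}[N]\le\mathcal D(f)/\gamma_{\rm UW}.$$

Put $q=\boldsymbol\mu(Y^4)\ge\kappa^4$. Since $\mathbb V_{\boldsymbol\mu}[Y^4]\le q(1-q)$, the Cauchy–Schwarz inequality gives

$$q\,\boldsymbol\mu(N)=\boldsymbol\mu(Y^4N)-\operatorname{Cov}_{\boldsymbol\mu}(Y^4,N)\le\sqrt{q\,\boldsymbol\mu(Y^4N^2)}+\sqrt{q(1-q)\mathbb V_{\boldsymbol\mu}[N]}.$$

Divide by $q$, square, and add $\mathbb V_{\boldsymbol\mu}[N]$. With Proposition 3, this yields

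$$\boldsymbol\mu_{\rm W}(f^2)=\boldsymbol\mu(N^2)\le\frac2q\Big(\boldsymbol\mu(Y^4N^2)+\mathbb V_{\boldsymbol\mu}[N]\Big)\le\frac2{\kappa^4}\Big(\frac5{\kappa\bar\gamma}+\frac1{\gamma_{\rm UW}}\Big)\mathcal D(f)\le\frac{\mathcal D(f)}c.\tag{8}$$

By truncation and relabelling, $\mathcal D(f)\ge c\,\boldsymbol\mu_{\rm W}(f^2)$ for every $f\in L_2(\boldsymbol\mu_{\rm W})$ that is antisymmetric in some pair of arguments.

Let $\mathcal H$ be the spectral subspace of $I-\mathbf P^{\rm(W)}$ in $L_2^0(\boldsymbol\mu_{\rm W})$ for the interval $[0,c)$. It is invariant under permutations of the replicas, and each nonzero $f\in\mathcal H$ satisfies $\mathcal D(f)<c\,\boldsymbol\mu_{\rm W}(f^2)$. If $f\in\mathcal H$, then $f(\boldsymbol\theta)-f(\boldsymbol\theta_{t_{ij}})$ lies in $\mathcal H$ and is antisymmetric in the pair $(i,j)$. By (8) it vanishes. So every element of $\mathcal H$ is symmetric. As $c\le\gamma_{\rm UW}$, it follows that $\mathcal H=\{0\}$. This proves (6).

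Finally, use the symmetric function $\sum_kg(x_k)$ in (3), and then Proposition 1:

$$\sum_k\mathcal E_k(g)\ge\gamma_{\rm UW}\sum_k\mathbb V_{\mu_k}[g]\ge K\gamma_{\rm UW}\Gamma_O\,\mathbb V_{\bar\mu}[g].$$

Thus $\bar\gamma\ge\Gamma_O\gamma_{\rm UW}$, and (7) follows because $\Gamma_O\le1$. ∎

One more implication is needed for an exact ergodicity criterion.

**Proposition 4.** *Assume C+. If $\bar\gamma>0$, then $\gamma_{\rm UW}>0$.*

*Proof.* See Appendix A. ∎

**Theorem 2 (Ergodicity criterion for UGPT and WGPT).** *Assume C+. For every posterior and every ladder, the following are equivalent:*

1. *UGPT has a spectral gap.*
2. *WGPT has a spectral gap.*
3. *The one-replica kernel $\bar p$ has a spectral gap.*

*Proof.* Since $\kappa>0$ and $\Gamma_O>0$, inequality (7) shows that 1 implies 2. By (6), 2 implies 3. By Proposition 4, 3 implies 1. ∎

### 4.3 The optimal constant when every chain has a gap

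We now drop C+ and determine the constant that should replace $\Lambda_m$. Let $L$ be the $K!\times K!$ transition matrix from $\sigma$ to $\sigma'$. We first describe it through the ranks of the potentials.

Attach independent uniform marks to the points $x_k$. Order the points by increasing $\Phi$, breaking ties by the marks. Let $\boldsymbol e$ be the sorted list and $R(k)$ the rank of $x_k$, so that $\boldsymbol x=\boldsymbol e_R$. Under $\mu_{\rm pr}^K$, the permutation $R$ would be uniform and independent of $\boldsymbol e$. Under $\boldsymbol\mu$, its conditional law is therefore

$$q_{\boldsymbol e}(\alpha)\propto\exp\Big(-\sum_k\beta_k\Phi(e_{\alpha(k)})\Big).\tag{9}$$

Since $\boldsymbol\theta=\boldsymbol e_{R\sigma}$, we have $w_\tau(\boldsymbol\theta)=q_{\boldsymbol e}(R\sigma\tau^{-1})$. Consequently

$$\sigma'=(R')^{-1}R\,\sigma,\tag{10}$$

where, given $(\boldsymbol e,\sigma)$, the permutations $R$ and $R'$ are independent with law $q_{\boldsymbol e}$. Thus $L$ is a random walk on $\mathscr S_K$ whose step law $\bar q$ is that of $(R')^{-1}R$. The matrix $M$ is the restriction of $L$ to functions of $\sigma(1)$.

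**Definition 2** ([7])**.** A law $q$ on $\mathscr S_K$ is *decreasing in transposition* (DT) if $q(\alpha)\ge q(\alpha t_{ij})$ whenever $i<j$ and $\alpha(i)<\alpha(j)$.

**Proposition 5.** *We have $\operatorname{Gap}(L)=\Gamma$. There is a nondecreasing $\phi\in\mathbb R^K$ with $\sum_k\phi(k)=0$, $|\phi|=1$ and $M\phi=(1-\Gamma)\phi$.*

*Proof.* The law (9) is DT, since

$$\log\frac{q_{\boldsymbol e}(\alpha)}{q_{\boldsymbol e}(\alpha t_{ij})}=(\beta_i-\beta_j)\big(\Phi(e_{\alpha(j)})-\Phi(e_{\alpha(i)})\big).$$

The DT property is preserved by mixtures. It is preserved by inversion because $\alpha t_{ij}=t_{\alpha(i)\alpha(j)}\alpha$. It is also preserved by convolution, which is the composition theorem of [7]. To see this, let $t=t_{ij}$ with $i<j$, and let $\tau(i)<\tau(j)$. Then

$$(q'*q)(\tau)-(q'*q)(\tau t)=\sum_{\alpha(i)<\alpha(j)}\big(q'(\tau\alpha^{-1})-q'(\tau\alpha^{-1}t_{\alpha(i)\alpha(j)})\big)\big(q(\alpha)-q(\alpha t)\big)\ge0.$$

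Hence every convolution power $\bar q^{*n}$ is DT.

For a DT law $q$, a nondecreasing vector $v$ and $i<j$, we have

$$\mathbb E_q\big[v(\alpha(j))-v(\alpha(i))\big]=\sum_{\alpha(i)<\alpha(j)}\big(q(\alpha)-q(\alpha t_{ij})\big)\big(v(\alpha(j))-v(\alpha(i))\big),\tag{11}$$

and every summand is nonnegative. Take $q=\bar q^{*n}$ and $v(k)=k-(K+1)/2$. The left side is then $(M^nv)(j)-(M^nv)(i)$. So $M^nv$ is nondecreasing, and

$$|\bar q^{*n}(\alpha)-\bar q^{*n}(\alpha t_{ij})|\le2|M^nv|\quad\text{for all }\alpha.$$

Put $\lambda=1-\operatorname{Gap}(L)$. Every permutation is a product of fewer than $K$ transpositions, and $L$ is positive semidefinite. Therefore

$$\lambda^n\le\operatorname{tr}L^n-1=K!\,\bar q^{*n}(\mathrm{id})-1\le2K\cdot K!\,|M^nv|\le2K\cdot K!\,|v|\,(1-\Gamma)^n.\tag{12}$$

Taking $n$th roots gives $\lambda\le1-\Gamma$. The reverse inequality holds because $M$ is a restriction of $L$.

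If $\lambda=0$, take $\phi=v/|v|$. Otherwise $\lambda^{-n}M^nv$ converges to a centred nondecreasing vector in the $\lambda$-eigenspace of $M$. The limit is nonzero by (12), and we normalize it. ∎

We fix this $\phi$ from now on. The next result shows that the rank of a replica is a good estimate of its level.

**Proposition 6.** *Let $\psi(i)=\mathbb E[\phi(R^{-1}(i))\mid\boldsymbol e]$. Then $\mathbb E\langle\phi,\psi\rangle\ge\mathbb E|\psi|^2=1-\Gamma$, and*

$$\sum_k\mathbb E\big(\phi(R(k))-\phi(k)\big)^2\le2\Gamma.\tag{13}$$

*Proof.* By (10), $\mathbb E|\psi|^2=\langle\phi,M\phi\rangle=1-\Gamma$. The conditional law of $R^{-1}$ is DT, so $\psi$ is nondecreasing by (11). The rearrangement inequality gives

$$|\psi|^2=\mathbb E[\langle\psi,\phi\circ R^{-1}\rangle\mid\boldsymbol e]\le\langle\psi,\phi\rangle.$$

Finally, the left side of (13) equals $2-2\,\mathbb E\langle\phi,\psi\rangle$. ∎

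**Theorem 3 (Optimal bound for WGPT).** *Fix any posterior and any ladder.*

1. *Under C2, $\gamma_{\rm W}\ge\gamma\Gamma$.*
2. *For every $\gamma\in(0,1]$ there are reversible kernels, all with gap $\gamma$, for which $\gamma_{\rm W}\le5\gamma\Gamma$. For $\gamma=1$ they satisfy $\gamma_{\rm W}=\Gamma$.*

*Proof.* By Propositions 1 and 5, $\Gamma$ is the best constant in

$$\mathbb E\,\mathbb V_{\boldsymbol\mu_\sigma}[f]\ge\Gamma\,\mathbb V_{\boldsymbol\mu_{\rm W}}[f].\tag{14}$$

The gap of a tensor product is the smallest gap of its factors, so $\operatorname{Gap}(\mathbf P_\sigma)=\gamma$. For centred $f$ this gives

$$|\langle f,\mathbf P^{\rm(W)}f\rangle_{\boldsymbol\mu_{\rm W}}|\le\mathbb E\big[\boldsymbol\mu_\sigma(f)^2+(1-\gamma)\mathbb V_{\boldsymbol\mu_\sigma}[f]\big]\le(1-\gamma\Gamma)\,\boldsymbol\mu_{\rm W}(f^2).$$

Part 1 follows by self-adjointness.

For part 2, take $p_k(z,\cdot)=(1-\gamma)\delta_z+\gamma\mu_k$. These kernels satisfy C+. If $\gamma=1$, the left side of (14) is $\mathcal D(f)$, so $\gamma_{\rm W}=\Gamma$. In general $\gamma_{\rm W}\le\bar\gamma\le\gamma$, so we may assume $\Gamma<1/5$.

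Let $r=R(\sigma(1))$ be the rank of the first replica. It is uniform and independent of $\boldsymbol e$. Define

$$f(\boldsymbol\theta)=\mathbb E[\phi(r)\mid\boldsymbol\theta],\qquad h(\boldsymbol\theta)=\mathbb E[\phi(\sigma(1))\mid\boldsymbol\theta]=\psi(r).$$

The first expectation only averages over the marks. The function $f$ is centred, and Proposition 6 gives $\boldsymbol\mu_{\rm W}(fh)\ge\boldsymbol\mu_{\rm W}(h^2)=(1-\Gamma)/K$. By Cauchy–Schwarz, $\boldsymbol\mu_{\rm W}(f^2)\ge4/(5K)$.

Let $R^l$ be the ranking after the marked point $x_l$ is replaced by an independent copy. The upper bound in (2) and Jensen's inequality give

$$\mathcal D(f)\le\frac\gamma{2K}\sum_l\sum_k\mathbb E\big(\phi(R(k))-\phi(R^l(k))\big)^2.$$

When $x_l$ changes rank, each point that it passes moves by one rank, and the other points stay put. Since $\phi$ is monotone, the terms with $k\ne l$ add up to at most the term with $k=l$. Given the other points, $R(l)$ and $R^l(l)$ are independent and identically distributed. That term is therefore at most $2\,\mathbb E(\phi(R(l))-\phi(l))^2$. By (13), $\mathcal D(f)\le4\gamma\Gamma/K$, and so $\gamma_{\rm W}\le5\gamma\Gamma$. ∎

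The entries of $M$ involve sums over all permutations. The last proposition estimates $\Gamma$ without them.

**Proposition 7.** *For every ladder and every integer $\ell\ge1$,*

$$\frac a6\,\Gamma_O\le\Gamma\le\Gamma_O,\qquad\Gamma_O\ge\frac{\min_{|j-k|\le\ell}\eta_{jk}}{5\lceil K/\ell\rceil^2}.$$

*Proof.* See Appendix B. ∎

In particular, C2 implies $\gamma_{\rm W}\ge\gamma\min_k\eta_{k,k+1}^3/(30K^2)$ on every ladder, however coarse.

### 4.4 Discussion and comparison with earlier results

Latz et al. [8] prove (14) with the constant $\Lambda_m/(2-\Lambda_m)$, following Madras and Randall [12]. The passage from (14) to a gap in Theorem 3 is essentially theirs. Since $\Gamma$ is the best constant in (14), our bound is never weaker.

Proposition 5 is an identity of the same type as Aldous' conjecture, proved in [1] for walks generated by transpositions. That theorem does not cover $\bar q$, which charges every permutation. Our proof combines the composition theorem of [7] with the idea of controlling a monotone shuffle through one card, which we take from Wilson [18].

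Díaz-Pérez and Mulet [3, Theorem 2.13] show, in continuous time, that the decay rate for exchanging dynamics is the minimum of two rates. One is the rate for exchanging states, and the other is the rate on a complementary subspace. They evaluate the second for identical dynamics exchanged at constant rates. Our inequality $\gamma_{\rm W}\le\gamma_{\rm UW}$ is the analogue of their splitting. What is new in Theorem 1 is the lower bound on the complementary subspace for different temperatures and general kernels. Menz et al. [14] obtain low-temperature estimates for the infinite swapping diffusion with two temperatures.

Rudzis [16] shows that a gap for the hottest chain suffices for standard PT when $\Phi$ is bounded below. In that case $\bar\mu\le C\mu_K$, so $\bar\gamma\ge\operatorname{Gap}(P_K)/(CK)$ and Theorem 2 applies. Theorem 2 also covers potentials that are unbounded below, and families in which no $P_k$ has a gap.

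Several ingredients have precedents. The bound $\bar\gamma\ge\Gamma_O\gamma_{\rm UW}$ is a version of Zheng's comparison [20], and $\mathcal D(N)\le\mathcal D(f)$ is a form of Kato's inequality. By Proposition 1, the Dirichlet forms of $O$ and $M$ are the risks of the separable and permutation-invariant oracles of compound decision theory. Additive comparisons of those risks appear in [5, 6, 10], and shifting ordered parameters to compare leave-one-out laws goes back at least to [5]. Proposition 7 requires a multiplicative comparison.

Symmetric observables, including the weighted estimator of [8], see only $\gamma_{\rm UW}$ under either algorithm. The additional terms in Theorems 1 and 3 govern observables that distinguish the replicas, and hence the convergence of the WGPT chain itself.

## 5 Examples

### 5.1 Equally spaced inverse temperatures

Let $\Phi\ge0$ be not almost surely constant. Fix the hottest temperature, suppose that $H=\mu_K(\Phi)<\infty$, and use $K\ge10H$ equally spaced inverse temperatures. Then $\Delta\le2/K$ and $J\le10H/K\le1$.

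For $j<k$ we have $\pi_j\ge e^{-(\beta_j-\beta_k)\Phi}\pi_k$, so $\eta_{jk}\ge1-2H(k-j)/K$. This gives $a\ge1/2$. Proposition 7 with $\ell=\lfloor K/(4H)\rfloor$ gives $\Gamma_O\ge1/(10(1+8H)^2)$. Therefore, with a universal constant $c>0$,

$$\gamma_{\rm W}\ge\frac\gamma{120(1+8H)^2}\quad\text{under C2},\qquad\gamma_{\rm W}\ge\frac{c\,\gamma_{\rm UW}}{(1+H)^2}\quad\text{under C+}.$$

Neither prefactor depends on $K$.

In contrast, reversing the ladder shows that $\Lambda_m\le\prod_k\mu_{\rm pr}(\sqrt{\pi_k\pi_{K+1-k}})$. In at least half of these factors, the two inverse temperatures differ by $(1-\beta_K)/3$ or more. By compactness, those factors are bounded by a constant below one. So $\Lambda_m$ decays exponentially in $K$.

### 5.2 Multi-modal posteriors

Assume C+. Let $\gamma_{\rm PT}$ be the gap of the standard PT chain of [19], built from the same kernels. Swaps do not change a symmetric function $f$. Its PT Dirichlet form is therefore at most $\frac1K\sum_k\langle f,(I-P_k)f\rangle_{\boldsymbol\mu}$, which is at most $\mathcal D(f)$ by (2). Hence $\gamma_{\rm UW}\ge\gamma_{\rm PT}$. Inequality (7) and Proposition 7 with $\ell=1$ now give

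$$\gamma_{\rm W}\ge\frac{\kappa^5\Gamma_O}{12}\,\gamma_{\rm PT}\ge\frac{\kappa^6}{60K^2}\,\gamma_{\rm PT}.\tag{15}$$

Partition $\Theta$ into sets $A_1,\dots,A_n$ of positive prior mass, and put

$$b=\min_i\prod_{k<K}\min\Big\{1,\frac{\mu_{k+1}(A_i)}{\mu_k(A_i)}\Big\},\qquad\delta=\min_{i,\,|j-k|=1}\frac{\mu_{\rm pr}(\min\{\pi_j,\pi_k\};A_i)}{\mu_k(A_i)}.$$

Let $\lambda_{\rm loc}$ be the smallest gap of a kernel $p_k$ restricted to a set $A_i$, where moves leaving the set are rejected. Let $\lambda_{\rm hot}$ be the gap of the projection of $p_K$ onto the partition. Theorem 3.1 of [19] states that

$$\gamma_{\rm PT}\ge\frac{b^{n+3}\delta^2}{2^{12}K^4n^3}\,\lambda_{\rm hot}\lambda_{\rm loc}.$$

By (15), these conditions for rapid mixing also suffice for WGPT whenever $J$ is at most logarithmic in the problem size. The bound of [9] transfers in the same way.

For instance, take the mean-field Ising model on an odd number $d$ of spins, with uniform prior and $\Phi(z)=-\frac\alpha{2d}(\sum_iz_i)^2$ for a fixed $\alpha>1$. Use lazy single-site Metropolis kernels and the inverse temperatures $0,1/d,\dots,1$. Then $1/\gamma_{\rm PT}$ is polynomial in $d$, while $1/\gamma$ is exponential ([13]; [19, Section 4.1.1]). Proposition 2 gives $J\le5\alpha/2$. So WGPT has a polynomial relaxation time, whereas the bound of [8] is exponential.

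### 5.3 A coarse ladder

The loss in (6) must depend exponentially on $J$. Take $K=2$ and $\beta_2=0$. On three points, let $\mu_1\propto(1,\varepsilon,\varepsilon^2)$ and $\mu_2\propto(\varepsilon^2,\varepsilon,1)$, and let both kernels draw independent samples. Then $\gamma_{\rm UW}=1$, and as $\varepsilon\to0$,

$$\bar\gamma=2O_{12}\sim\varepsilon,\qquad\gamma_{\rm W}=2M_{12}\sim3\varepsilon^2,\qquad J=4\log(1/\varepsilon)+o(1).$$

Thus $\gamma_{\rm W}/\min\{\gamma_{\rm UW},\bar\gamma\}\sim3e^{-J/4}$.

## 6 Conclusions and future work

For positive semidefinite kernels, the sufficient condition in the two ergodicity theorems of [8] can be replaced by a necessary and sufficient one. On fine ladders, the gap of WGPT is determined up to a universal factor by UGPT and a single replica. Under the original hypotheses, the optimal constant is the gap of a $K\times K$ matrix.

We have not optimized the power of $\kappa$ or the constants in Proposition 2. We also do not know whether $1/\gamma_{\rm W}$ is bounded by a polynomial in $K$, $1/a$ and $1/\gamma_{\rm UW}$ on every ladder. Schemes that use only some of the permutations are not covered, and they would be a natural next case.

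## Appendix A. Proof of Proposition 4

Put $\Theta_+=\{\Phi>r\}$, $\Theta_-=\{\Phi<-r\}$ and $\Theta_0=\{|\Phi|\le r\}$. Let $b=8K/\bar\gamma$ and $\varepsilon=Ke^{-2r(\beta_1-\beta_2)}$. Fix $r$ so large that $\bar\mu(\Theta_0)\ge\frac12$, $b^2\varepsilon\le\frac12$, and

$$\sum_{k<K}\pi_k\le\frac{\bar\gamma}4\pi_K\ \text{ on }\Theta_+,\qquad\sum_{k>1}\pi_k\le\frac{\bar\gamma}4\pi_1\ \text{ on }\Theta_-.$$

Below, $C$ denotes finite constants that do not depend on the test function.

*One replica in a tail.* Let $g$ be bounded and put $g_+=g\mathbf 1_{\Theta_+}$. Since $\bar\mu(\Theta_+)\le\frac12$, we have $K\mathbb V_{\bar\mu}[g_+]\ge\frac12\mu_K(g_+^2)$. By C+, $\mathcal E_k(h)\le\mu_k(h^2)$ for every $h$. Hence

$$\frac{\bar\gamma}2\mu_K(g_+^2)\le\sum_k\mathcal E_k(g_+)\le\mathcal E_K(g_+)+\frac{\bar\gamma}4\mu_K(g_+^2).$$

Using $\mathcal E_K(g_+)\le2\mathcal E_K(g)+2\mathcal E_K(g-g_+)$, we obtain

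$$\mu_K(g^2;\Theta_+)\le\frac8{\bar\gamma}\big(\mathcal E_K(g)+\mu_K(g^2;\Theta_+^c)\big).\tag{16}$$

The same inequality holds with level $1$ and $\Theta_-$ in place of level $K$ and $\Theta_+$.

*Several replicas in the tails.* Let $f$ be bounded and symmetric. Let $E_{ij}$ be the event that exactly $i$ coordinates lie in $\Theta_+$ and exactly $j$ lie in $\Theta_-$. Put $F_{ij}=\boldsymbol\mu(f^2;E_{ij})$.

If $x_k\in\Theta_+$ and $x_K\notin\Theta_+$, then exchanging these coordinates increases $\boldsymbol\pi$ and preserves $f$ and $E_{ij}$. So $F_{ij}\le K\boldsymbol\mu(f^2;E_{ij},x_K\in\Theta_+)$ for $i\ge1$. Apply (16) in the coordinate $x_K$ and use (2). This gives

$$F_{ij}\le b\big(\mathcal D(f)+F_{i-1,j}+F_{i-1,j+1}\big),\qquad i\ge1.\tag{17}$$

The same argument in the coordinate $x_1$ gives, for $j\ge2$,

$$F_{0j}\le b\big(\mathcal D(f)+F_{0,j-1}+\boldsymbol\mu(f^2;E_{1,j-1},x_1\in\Theta_+)\big).$$

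On the last event, some $x_k$ lies in $\Theta_-$. Exchanging it with $x_1$ multiplies $\boldsymbol\pi$ by at least $e^{2r(\beta_1-\beta_2)}$. The last term is therefore at most $\varepsilon F_{1,j-1}$. Bounding $F_{1,j-1}$ by (17) and using $b^2\varepsilon\le\frac12$, we get

$$F_{0j}\le(2b+1)\big(\mathcal D(f)+F_{0,j-1}\big),\qquad j\ge2.$$

Induction on $j$, followed by induction on $i$ in (17), yields

$$\boldsymbol\mu(f^2)\le C\big(\mathcal D(f)+F_{00}+F_{01}\big).\tag{18}$$

*The central region.* Let $\nu=\mu_{\rm pr}(\cdot\mid\Theta_0)$. On $\Theta_0$, every $\pi_k$ is bounded above and below by positive constants. By (2), (3) and the symmetry of $f$,

$$\int\mathbb V_{\bar\mu}[f(\cdot,\boldsymbol y)]\,\nu^{K-1}(d\boldsymbol y)\le C\sum_k\langle f,(I-P_k)f\rangle_{\boldsymbol\mu}\le C\mathcal D(f).$$

Since $\nu\le C\bar\mu$, we have $\mathbb V_\nu\le C\,\mathbb V_{\bar\mu}$. The Efron–Stein inequality then gives $\mathbb V_{\nu^K}[f]\le C\mathcal D(f)$. Subtract a constant from $f$ so that $\nu^K(f)=0$.

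The bound $\nu\le C\bar\mu$ also implies $\bar\mu(g^2)\le C(\mathbb V_{\bar\mu}[g]+\nu(g^2))$ for every $g$. On $E_{00}\cup E_{01}$, at most one coordinate lies outside $\Theta_0$. Hence

$$F_{00}+F_{01}\le C\int\bar\mu\big(f(\cdot,\boldsymbol y)^2\big)\,\nu^{K-1}(d\boldsymbol y)\le C\mathcal D(f).$$

With (18), this gives $\mathbb V_{\boldsymbol\mu}[f]\le C\mathcal D(f)$. The inequality extends to all symmetric $f\in L_2(\boldsymbol\mu)$ by truncation. ∎

## Appendix B. Proof of Proposition 7

Restricting (14) to functions of $\theta_1$ shows that $\Gamma\le\Gamma_O$. For the other two bounds we use Proposition 1 in the form

$$\langle v,(I-O)v\rangle=\min_h\sum_k\mu_k\big((v(k)-h)^2\big).\tag{19}$$

By Jensen's inequality, allowing $h$ to use independent randomness does not lower the minimum.

*The bound $\Gamma_O\le6\Gamma/a$.* Put $\phi(0)=\phi(1)$, $\phi(K+1)=\phi(K)$ and $\nabla_k=\phi(k+1)-\phi(k)\ge0$.

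In the integral defining $a$, the first product is the smaller one whenever $z$ is ranked above $z'$. That integral therefore equals $2\,\mathbb P(R(k)>R(k+1))$. If $R(k)>R(k+1)$, then $R$ does not preserve $[k]$. At least two indices $i$ then have $i$ and $R(i)$ on opposite sides of the cut between $k$ and $k+1$. Also, $(\phi(R(i))-\phi(i))^2$ is at least the sum of $\nabla_k^2$ over the cuts that separate $i$ from $R(i)$. By (13),

$$a\sum_k\nabla_k^2\le2\Gamma.$$

Let $\boldsymbol x'$ be an independent marked sample from $\boldsymbol\mu$. Given a point $z$, attach a fresh mark to it, and let $S$ count the points of $\boldsymbol x'$ ranked below it. Define

$$h(z)=\tfrac12\big(\phi(S)+\phi(S+1)\big).$$

Let $z_k\sim\mu_k$, and let $r_k$ be one plus the number of points $x'_l$, $l\ne k$, ranked below $z_k$. Then $r_k$ has the law of $R(k)$, and $S\in\{r_k-1,r_k\}$. Since $R$ is a permutation,

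$$\sum_k\mathbb E\big(h(z_k)-\phi(r_k)\big)^2\le\frac14\sum_k\mathbb E\big(\nabla_{R(k)-1}^2+\nabla_{R(k)}^2\big)=\frac12\sum_k\nabla_k^2\le\frac\Gamma a.$$

Now (19) with $v=\phi$, (13) and the triangle inequality give $\sqrt{\Gamma_O}\le\sqrt{2\Gamma}+\sqrt{\Gamma/a}$. As $a\le1$, this implies $\Gamma_O\le6\Gamma/a$.

*The lower bound on $\Gamma_O$.* Let $v$ be centred, let $h$ attain the minimum in (19), and put $Q_k=\mu_k((v(k)-h)^2)$. Write $\eta=\min_{|j-k|\le\ell}\eta_{jk}$ and $n=\lceil K/\ell\rceil$. The triangle inequality in $L_2(\min\{\pi_j,\pi_k\}\mu_{\rm pr})$ gives

$$\sqrt\eta\,|v(j)-v(k)|\le\sqrt{Q_j}+\sqrt{Q_k}\qquad\text{for }|j-k|\le\ell.$$

Join arbitrary levels $j$ and $k$ by steps of length $\ell$ starting at $j$, followed by at most one shorter step. A residue class modulo $\ell$ contains at most $n$ levels, so

$$\eta\,(v(j)-v(k))^2\le\Big(2\sum_{i\equiv j}\sqrt{Q_i}+\sqrt{Q_k}\Big)^2\le(4n+1)\Big(\sum_{i\equiv j}Q_i+Q_k\Big).$$

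Summing over $j$ and $k$ gives

$$2K\eta\,|v|^2\le K(4n+1)(n+1)\sum_kQ_k\le10Kn^2\,\langle v,(I-O)v\rangle.$$

Hence $\Gamma_O\ge\eta/(5n^2)$. ∎
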